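# Sanov and PAC Sublevel-set Bounds under Optional Stopping with Limited Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a fixed number $N$ of samples, the Kullback-Leibler (KL) divergence between the empirical and the true probability mass function (*pmf*) is of order $1/N$. If $N$ is chosen by watching the data, it can be of order $\log\log(N)/N$. We show that the memory of the stopping rule determines which rate applies. For rules with $S$ states, a free clock and no time limit, the optimal probably approximately correct (PAC) radius on $k$ symbols is of order $(k+\log\log S+\log(1/\delta))/N$, and the coefficient of $\log\log S$ is exactly one. When the number of states grows with the time $n$, there is a sharp threshold at $\sqrt n/(\log\log n)^2$. Below it, no stopping rule can disturb the chi-square limit. Above it, some rule rejects the true *pmf* at any prescribed level with probability close to one. We find the order of the optimal radius through this transition, and extend the chi-square limit to adaptive sampling of several sources. The main tool is a halfspace bound for limited-memory events, whose exponent involves a third moment in place of the variance.**

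## I. INTRODUCTION

Let $Y_1,Y_2,\ldots$ be i.i.d. random variables in a finite set $\mathcal Y$ with $k\triangleq|\mathcal Y|\ge2$ and *pmf* $\mathbf w$. After deleting impossible symbols, we may assume $w_{\min}\triangleq\min_y w_y>0$. Let $\hat{\mathbf w}_n$ be the empirical *pmf* of the first $n$ samples, and define the sublevel-set

$$\Gamma_\xi(\mathbf w)\triangleq\{\mathbf v: D(\mathbf v\|\mathbf w)\le\xi\},\qquad D(\mathbf v\|\mathbf w)\triangleq\sum_y v_y\ln\frac{v_y}{w_y}.$$

We let a machine choose the sample size. Let $S(\cdot)$ be a nondecreasing sequence of positive integers. A *rule with memory $S$* is in one of at most $S(n)$ states just before it reads $Y_n$. Using $n$, its state, $Y_n$ and fresh randomness, it either moves to a new state or halts. Its transitions may be designed with knowledge of $\mathbf w$, and the clock $n$ costs no memory.

Let $\tau$ be the number of samples read. The analyst sees all of them and computes

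$$W\triangleq\tau D(\hat{\mathbf w}_\tau\|\mathbf w).$$

Events and expectations involving $W$ are always restricted to $\{\tau<\infty\}$. We seek the smallest $x$ such that every rule with memory $S$ satisfies

$$\mathbb P\{\hat{\mathbf w}_\tau\notin\Gamma_{x/\tau}(\mathbf w)\}=\mathbb P\{W>x\}\le\delta. \tag{1}$$

For constant $S$, we show that the price of optional stopping is $\ln\ln S$. For growing memory, where $x$ may depend on $\tau$, the price is of order $\psi(\tau)$, with

$$\psi(n)\triangleq\min\left\{\ell(n),\ \left(\frac{S(n)^2\,\ell(n)^4}{n}\right)^{1/3}\right\},\qquad \ell(n)\triangleq\ln\ln(n+16). \tag{2}$$

Section II reviews earlier work. Section III proves the halfspace bound. Section IV treats constant memory, and Section V treats growing memory. Section VI constructs matching rules and states the threshold. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless we say otherwise.

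## II. PREVIOUS WORK

For a fixed sample size $N$, Sanov's Theorem [2] gives (1) with $x$ of order $k\ln N$. Tope and Morris [1] reduced the dependence on $N$ to $\ln\ln N$ by dividing the probability space into cells and assigning one halfspace to each. We follow that plan. Mardia et al. [3], Agrawal [4], and Guo and Richardson [5] proved sharper fixed-sample bounds, and the bound in [4] does not depend on $N$ at all.

Anscombe [6] discussed how optional stopping lets an experimenter reach a foregone conclusion. Darling and Erdős [7] found the size of the effect. Darling and Robbins [8], Howard et al. [9], and Kaufmann and Koolen [10] derived bounds valid at every stopping time. Such bounds must grow at least like $\ln\ln\tau$. Anscombe [11] and Lai and Wei [12] recovered classical limit laws when the sample size, or the design, is asymptotically deterministic. Our results need no such stability.

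Cover [13] showed that a clock and four states suffice to decide, in the limit, whether a coin's bias exceeds a given value. Braverman, Garg and Woodruff [14] proved that approximating the majority of $n$ coins takes $\Omega(\log n)$ bits. The closest work to Section III is that of Braverman, Garg and Zamir [15], who identified $n^{-1/3}$ as the bias below which detection takes polynomially many states. These results concern tests of constant advantage. Optional stopping uses infinitely many rare events, so we need a multiplicative estimate.

Our proof of that estimate adapts two ideas from the block-stacking theorem of Paterson et al. [16]: domination by extreme moves, and a quadratic measure of spread. We add a weight to the latter to control tails.

## III. HALFSPACE BOUND WITH LIMITED MEMORY

Write $\mathbb P_{\mathbf v}$ for the law of the run when the samples have *pmf* $\mathbf v$, so that $\mathbb P=\mathbb P_{\mathbf w}$. The likelihood ratio $L(\mathbf v)$ at time $\tau$ satisfies

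$$\ln L(\mathbf v)=\tau\sum_y\hat w_{\tau,y}\ln\frac{v_y}{w_y}.$$

Thus $\{\ln L(\mathbf v)\ge x\}$ says that $\hat{\mathbf w}_\tau$ lies in a halfspace. Let $B\subset\{\tau<\infty\}$ be determined by the run. Summing over runs gives

$$\mathbb E[L(\mathbf v)\mathbb 1_B]=\mathbb P_{\mathbf v}(B),\qquad \mathbb P\{B,\ \ln L(\mathbf v)\ge x\}\le e^{-x}\,\mathbb P_{\mathbf v}(B). \tag{3}$$

The halfspace bound of [1] is the fixed-sample case, with $\mathbb P_{\mathbf v}(B)$ replaced by one. We will estimate this factor.

A *test* is a rule that halts by some deterministic time, and accepts or rejects when it halts. Its *size* is the number of pairs (time, state) at which it can read a sample. An event is *$M$-decidable* if it is the acceptance event of a test of size at most $M$.

**Theorem III.1** *Limited-Memory Halfspace Bound*

Let $v_y=w_y(1+\epsilon_y)$ be a *pmf*, and put $\gamma\triangleq\sum_yw_y|\epsilon_y|^3$. Suppose $\lambda\ge2$ and $\lambda\max_y|\epsilon_y|\le1/10$. Then every $M$-decidable event $B$ satisfies

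$$\mathbb P_{\mathbf v}(B)\le\frac{\lambda}{\lambda-1}\,\mathbb P(B)^{1-1/\lambda}\exp\left(2000\lambda^2M\gamma\right). \tag{4}$$

The same holds when there are several sources and each pair (time, state) names the source to be read. In that case the hypothesis is required of each source, and $\gamma$ is the maximum over the sources.

*Proof.* Theorem III.1

Let $\mathcal U$ be the class of convex, nonincreasing, piecewise linear functions on $[0,\infty)$ that vanish for large arguments. For $U\in\mathcal U$, define

$$\Phi(U)\triangleq\int_0^\infty U'(r)^2\,\omega(r)\,dr,\qquad \omega(r)\triangleq2\lambda r^{2\lambda-1}.$$

The functional $\Phi$ is convex. Since $|U'|$ is nonincreasing, either one-sided derivative satisfies

$$U'(r)^2\,r^{2\lambda}\le\Phi(U). \tag{5}$$

*Step 1: the cost of a chord.* Let $I=[r_-,r_+]$, where $r_->0$, $r_+=(1+g)r_-$ and $2\lambda g\le1$. Let $\Pi_IU\in\mathcal U$ be obtained by replacing $U$ on $I$ by its chord. The map $\Pi_I$ preserves pointwise order.

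Write $-\kappa$ for the slope of the chord, and put $h=\Pi_IU-U$. On $I$ we have $U'=-\kappa-h'$, and $\int_Ih'=0$. Therefore

$$\Phi(\Pi_IU)-\Phi(U)=\int_I\left[-2\kappa\big(\omega-\omega(r_-)\big)h'-\omega h'^2\right]\le\kappa^2\int_I\frac{(\omega-\omega(r_-))^2}{\omega},$$

where we maximized the integrand over $h'$. By (5), $\kappa^2\omega(r_-)\le2\lambda\Phi(U)/r_-$. Also, $1\le\omega/\omega(r_-)\le e^{2\lambda g}\le1+4\lambda g$ on $I$. Hence

$$\Phi(\Pi_IU)\le\left(1+32\lambda^3g^3\right)\Phi(U). \tag{6}$$

*Step 2: chords dominate the test.* Regard "accept" and "reject" as absorbing states, and discard states of probability zero. Let $R$ be the ratio of the probabilities of the current state under $\mathbb P_{\mathbf v}$ and $\mathbb P$. Put $U(r)=\mathbb E(R-r)_+$. We maintain a majorant $\bar U\in\mathcal U$ of $U$. Initially $\bar U=U=(1-r)_+$, so $\Phi(\bar U)=1$.

One time step consists of two operations. First, the nonabsorbing states $z$ are refined, one at a time, into the pairs $(z,y)$. Second, the transition kernel is applied. The kernel is the same under both laws, so the second operation replaces $R$ by a conditional expectation. By Jensen's inequality, it does not increase $U$.

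Now consider refining a state with ratio $r_0$. This replaces $r_0$ by $r_0(1+\epsilon_Y)$, where $Y\sim\mathbf w$. Let $Y'$ be an independent copy of $Y$. Since $\mathbb E\epsilon_{Y'}=0$, every convex $f$ satisfies

$$\mathbb Ef(\epsilon_Y)\le\mathbb Ef(\epsilon_Y-\epsilon_{Y'})\le\tfrac12\mathbb E\left[f(2\epsilon_Y)+f(-2\epsilon_Y)\right].$$

The new $U$ is therefore at most $\sum_yw_yU_y$, where $U_y$ results from dividing the mass of this state equally between the endpoints of

$$I_y=\big[r_0(1-2|\epsilon_y|),\ r_0(1+2|\epsilon_y|)\big].$$

The function $U_y$ is convex and equals $U$ outside the interior of $I_y$. Thus $U_y\le\Pi_{I_y}U\le\Pi_{I_y}\bar U$, and we may take $\sum_yw_y\Pi_{I_y}\bar U$ as the new majorant.

The interval $I_y$ has $g\le5|\epsilon_y|$, so $2\lambda g\le1$. By (6) and the convexity of $\Phi$, the update multiplies $\Phi(\bar U)$ by at most $1+4000\lambda^3\gamma$. This argument involves only the source read in the state being refined, so it also covers several sources.

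*Step 3: the final state.* There are at most $M$ refinements. At the end, (5) gives $|\bar U'(r)|\le Fr^{-\lambda}$ with $F=\exp(2000\lambda^3M\gamma)$. For every $r>0$,

$$\mathbb P_{\mathbf v}(B)=\mathbb E[R\mathbb 1_B]\le r\,\mathbb P(B)+\bar U(r)\le r\,\mathbb P(B)+\frac{Fr^{1-\lambda}}{\lambda-1}.$$

Taking $r=(F/\mathbb P(B))^{1/\lambda}$ proves (4). If $\mathbb P(B)=0$, let $r\to\infty$. □

For example, take $\lambda=2$ and small $\epsilon,\delta$. A test with $N$ samples and $S$ states that detects a coin bias $\epsilon$ with power $1/2$ and false-alarm probability $\delta$ must have $NS\ge c\,\epsilon^{-3}\ln(1/\delta)$.

To sum (4) over many events, we will use

$$\mathbb P(B)^{1-1/\lambda}\le(\mathbb P(B)+\pi)\,\pi^{-1/\lambda}\qquad\text{for every }\pi>0. \tag{7}$$

## IV. SANOV BOUND FOR CONSTANT MEMORY

Our cells are cubes in square-root coordinates. For $n\ge1$ and $\mathbf m\in\mathbb Z^k$, define

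$$u_y\triangleq\left(\sqrt{w_y}+\frac{m_y}{\sqrt n}\right)^2,\qquad \mathbf v^{n,\mathbf m}\triangleq\frac{\mathbf u}{\sum_yu_y}.$$

If $\mathbf u=0$, set $\mathbf v^{n,\mathbf m}=\mathbf w$. Write $|\mathbf m|$ for the Euclidean norm. For $\mathbf m\ne0$, put $w_{\mathbf m}\triangleq\min\{w_y:m_y\ne0\}$. Fix $c_0\triangleq1/120$.

**Lemma IV.1** *Cell Cover*

(a) If $n\le\tau<2n$, then some $\mathbf m\in\mathbb Z^k$ satisfies

$$|\mathbf m|^2\le2W+2k,\qquad \ln L(\mathbf v^{n,\mathbf m})\ge W-8k,$$

and either $\mathbf m=0$ or $nw_{\mathbf m}\ge e^{-W-2}$.

(b) Let $\mathbf m\ne0$, $\eta\ge|\mathbf m|/\sqrt{nw_{\mathbf m}}$, $\lambda\ge2$ and $\lambda\eta\le c_0$. Then every $M$-decidable $B$ satisfies

$$\mathbb P_{\mathbf v^{n,\mathbf m}}(B)\le2\,\mathbb P(B)^{1-1/\lambda}\exp\left(C\lambda^2\eta|\mathbf m|^2M/n\right).$$

*Proof.* Lemma IV.1

(a) Write $\hat{\mathbf w}=\hat{\mathbf w}_\tau$ and take $m_y=\lceil\sqrt n(\sqrt{\hat w_y}-\sqrt{w_y})\rceil$. The inequality $\sum_y(\sqrt{\hat w_y}-\sqrt{w_y})^2\le D(\hat{\mathbf w}\|\mathbf w)$ gives $|\mathbf m|\le\sqrt W+\sqrt k$.

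We also have $0\le\sqrt{u_y}-\sqrt{\hat w_y}\le n^{-1/2}$. Using $\ln t\le t-1$,

$$D(\hat{\mathbf w}\|\mathbf v^{n,\mathbf m})=\sum_y\hat w_y\ln\frac{\hat w_y}{u_y}+\ln\sum_yu_y\le\sum_{y:u_y>0}\frac{(u_y-\hat w_y)^2}{u_y}\le\frac{4k}n.$$

Hence $\ln L(\mathbf v^{n,\mathbf m})=W-\tau D(\hat{\mathbf w}\|\mathbf v^{n,\mathbf m})\ge W-8k$.

Finally, suppose $m_y\ne0$. If $\tau w_y\ge1$, then $nw_y\ge1/2$. If $\tau w_y<1$, then $y$ was observed, since otherwise $m_y=\lceil-\sqrt{nw_y}\rceil=0$. Now $W$ is a sum over symbols of nonnegative terms $a\ln(a/\mu)-a+\mu$, with $a=\tau\hat w_y$ and $\mu=\tau w_y$. Each term is increasing in $a\ge\mu$. So $W\ge\ln(1/(\tau w_y))-1$, which gives $nw_y\ge e^{-W-2}$.

(b) Put $d_y=u_y/w_y-1$ and $\bar d=\sum_yw_yd_y$. Then $|d_y|\le3|m_y|/\sqrt{nw_y}\le3\eta$, and the perturbation in Theorem III.1 is $\epsilon_y=(d_y-\bar d)/(1+\bar d)$. It follows that

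$$\max_y|\epsilon_y|\le12\eta,\qquad\sum_yw_y\epsilon_y^2\le36|\mathbf m|^2/n.$$

Theorem III.1 applies with $\gamma\le432\eta|\mathbf m|^2/n$. □

**Theorem IV.2** *Sanov Bound under Optional Stopping*

For every $\mathbf w$, every rule with constant memory $S$, and every $x\ge0$,

$$\mathbb P\{W\ge x\}\le\ln(3S)\,\big[C(1+x/k)\big]^{k/2+1}e^{-x}. \tag{8}$$

*Proof.* Theorem IV.2

The events $B_j=\{2^j\le\tau<2^{j+1}\}$, $j\ge0$, are disjoint, and $B_j$ is $2^{j+1}S$-decidable. Lemma IV.1(a) and (3) give

$$\mathbb P\{x\le W<x+1\}\le e^{8k-x}\sum_{|\mathbf m|^2\le2x+2+2k}\ \sum_j\mathbb P_{\mathbf v^{2^j,\mathbf m}}(B_j). \tag{9}$$

For $\mathbf m\ne0$, the inner sum runs only over $j$ with $2^jw_{\mathbf m}\ge e^{-x-3}$. For $\mathbf m=0$, it is at most one.

Fix $\mathbf m\ne0$ and put

$$\eta_j=\frac{|\mathbf m|}{\sqrt{2^jw_{\mathbf m}}},\qquad\lambda_j=c_0\left(S\eta_j|\mathbf m|^2\right)^{-1/3}.$$

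If $\lambda_j\ge2$, then $\eta_j\le1$, $\lambda_j\eta_j\le c_0$ and $\lambda_j^2S\eta_j|\mathbf m|^2\le1$. Lemma IV.1(b) and the weighted arithmetic-geometric mean inequality give

$$\mathbb P_{\mathbf v^{2^j,\mathbf m}}(B_j)\le C\,\mathbb P(B_j)^{1-1/\lambda_j}\le C\left(\mathbb P(B_j)+1/\lambda_j\right).$$

Since $\lambda_{j+1}=2^{1/6}\lambda_j$, these indices contribute at most $C$ in total.

The remaining indices satisfy $e^{-x-3}\le2^jw_{\mathbf m}\le CS^2|\mathbf m|^6$. Each contributes at most one, and their number is at most

$$C(1+x+\ln S+\ln|\mathbf m|)\le C(k+x)\ln(3S).$$

Comparing unit cubes with the volume of a ball shows that (9) involves at most $[C(1+x/k)]^{k/2}$ vectors $\mathbf m$. So (9) is bounded by an expression of the form (8). To finish, apply this bound at $x+i$ and sum over integers $i\ge0$, using

$$\left(1+\frac{x+i}k\right)^{k/2+1}\le\left(1+\frac xk\right)^{k/2+1}(1+i)\,e^{i/2}.\qquad\square$$

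**Corollary IV.3** *Optimal Radius*

Let $x^*(k,S,\delta)$ be the infimum of the $x$ for which (1) holds for all $\mathbf w$ and all rules with constant memory $S$. For $0<\delta\le1/2$,

$$c\le\frac{x^*(k,S,\delta)}{k+\ln\ln(3S)+\ln(1/\delta)}\le C.$$

For fixed $k$ and $\delta$, moreover, $x^*(k,S,\delta)/\ln\ln S\to1$ as $S\to\infty$.

*Proof.* Corollary IV.3

With $t=\ln\ln(3S)+\ln(1/\delta)$, inequality (8) gives $x^*\le t+Ck\ln(2+t/k)$. This proves both upper bounds.

A fixed sample size requires only one state. The classical limit $2W\Rightarrow\chi^2_{k-1}$ therefore gives $x^*\ge c(k+\ln(1/\delta))$.

For the remaining term, let one symbol have probability $1/2$, and let $\hat p_n$ be its empirical frequency. With $S$ states, a rule can count this symbol up to time $S$. Fix $\varepsilon\in(0,1)$ and put $z=\sqrt{2(1-\varepsilon)\ln\ln S}$. Halt at the first $n\le S$ with $\sqrt n(2\hat p_n-1)\ge z$, or at time $S$ if there is none.

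The Darling–Erdős theorem [7] implies that

$$\frac{\max_{n\le S}\sqrt n(2\hat p_n-1)}{\sqrt{2\ln\ln S}}\to1\quad\text{in probability}.$$

So a crossing occurs with probability tending to one. When it does, Pinsker's inequality gives $W\ge z^2/2=(1-\varepsilon)\ln\ln S$. This argument is uniform in $k$, and both lower bounds follow. □

## V. SUBLEVEL-SET BOUND FOR GROWING MEMORY

To make the dependence on $\mathbf w$ explicit, define

$$\psi_{\mathbf w}(n)\triangleq\min\left\{\ell(n),\ \left(\frac{S(n)^2\ell(n)^4}{n\,w_{\min}}\right)^{1/3}\right\}\le w_{\min}^{-1/3}\,\psi(n).$$

**Theorem V.1** *Sublevel-set Bound*

For every $\mathbf w$, every rule with memory $S(\cdot)$, and every $\delta\in(0,1)$,

$$\mathbb P\left\{W>C\big(k+\psi_{\mathbf w}(\tau)\big)+2\ln(1/\delta)\right\}\le\delta. \tag{10}$$

*Proof.* Theorem V.1

Partition $\{\tau<\infty\}$ into the events

$$B=\left\{2^j\le\tau<2^{j+1},\ \min\{j,\lfloor\log_2S(\tau)\rfloor\}=i\right\},\qquad0\le i\le j.$$

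For one such event, put $n=2^j$, $s=2^i$, $\ell=\ell(n)$, and

$$\pi_B=(j+1)^{-3},\qquad\psi_B=\min\left\{\ell,\ \left(\frac{s^2\ell^4}{nw_{\min}}\right)^{1/3}\right\}.$$

Then $\sum_B\pi_B\le2$ and $\ln(1/\pi_B)\le C\ell$. On $B$, we have $\psi_B\le2\psi_{\mathbf w}(\tau)$. We claim that every $\mathbf m$ satisfies

$$\mathbb P_{\mathbf v^{n,\mathbf m}}(B)\le2\,(\mathbb P(B)+\pi_B)\exp\left(C\psi_B+C|\mathbf m|\sqrt{\psi_B}\right). \tag{11}$$

This is clear for $\mathbf m=0$. Otherwise, set $\lambda=c_0\ell/(|\mathbf m|\sqrt{\psi_B})$. If $\psi_B=\ell$ or $\lambda<2$, the right side of (11) exceeds one for a suitable $C$.

Suppose then that $\psi_B<\ell$ and $\lambda\ge2$. The first condition forces $i<j$. So $S(\tau)<2s$ on $B$, and $B$ is $4ns$-decidable because $S$ is nondecreasing. Take

$$\eta=\frac{|\mathbf m|}{\sqrt{nw_{\min}}}=\frac{|\mathbf m|\,\psi_B^{3/2}}{s\ell^2}.$$

Substitution gives

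$$\lambda\eta\le c_0,\qquad\lambda^2\eta|\mathbf m|^2s=c_0^2|\mathbf m|\sqrt{\psi_B},\qquad\frac{\ln(1/\pi_B)}\lambda\le C|\mathbf m|\sqrt{\psi_B}.$$

Lemma IV.1(b) and (7) now prove (11).

By Lemma IV.1(a), on $B$ we have

$$e^{W/2}\le e^{9k}\sum_{\mathbf m\in\mathbb Z^k}e^{-|\mathbf m|^2/4}L(\mathbf v^{n,\mathbf m}).$$

Take expectations using (3) and (11). Since $C|\mathbf m|\sqrt{\psi_B}\le|\mathbf m|^2/8+2C^2\psi_B$ and $\sum_{\mathbf m}e^{-|\mathbf m|^2/8}\le C^k$, we get

$$\mathbb E\left[e^{W/2}\mathbb 1_B\right]\le C^k(\mathbb P(B)+\pi_B)\,e^{C\psi_B}.$$

Dividing by $e^{C\psi_B}$ and summing over $B$ yields $\mathbb E\exp(W/2-C\psi_{\mathbf w}(\tau))\le C^k$. Markov's inequality gives (10). □

We next show that the whole limit law survives when $\psi\to0$. We prove this for adaptive experiments with $A$ sources, such as the arms of a bandit or the inputs of a channel. The sources have fixed positive *pmf*s $\mathbf w^1,\ldots,\mathbf w^A$, and the time and state determine which one is read. Let $N_a$ be the number of samples from source $a$, and let $\hat{\mathbf w}^a$ be their empirical *pmf*.

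**Theorem V.2** *Chi-square Limit under Adaptive Sampling*

Consider a sequence of rules that halt almost surely, each with its own memory $S(\cdot)$. Suppose that

$$\frac{\tau\,S(\tau)\,\ell(\tau)^2}{\min_aN_a^{3/2}}\to0\quad\text{in probability}. \tag{12}$$

Then the vectors $\sqrt{N_a}(\hat{\mathbf w}^a-\mathbf w^a)$ converge jointly in law to independent centered Gaussian vectors with covariances $\operatorname{diag}(\mathbf w^a)-\mathbf w^a(\mathbf w^a)^{\mathsf T}$. Consequently,

$$2\sum_aN_aD(\hat{\mathbf w}^a\|\mathbf w^a)\Rightarrow\chi^2_{A(k-1)}.$$

For instance, (12) holds for any design of length $N$ that uses at most $(\frac12-\varepsilon)\log_2N$ bits of memory and gives each source at least a fixed fraction of the samples.

*Proof.* Theorem V.2

Choose a deterministic sequence $\rho\to0$ such that the ratio in (12) is at most $\rho$ with probability tending to one. On that event, $\min_aN_a\ge\rho^{-2}$. Choose integers $K\to\infty$ with $K^{2A}\rho^{1/3}\to0$.

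Fix functions $h_a$ on $\mathcal Y$ with mean zero and variance $\sigma_a^2$ under $\mathbf w^a$. Constants in this proof may depend on $A$ and on these functions.

*Step 1: approximate counts.* The rule need not know $N_a$, so we estimate it by order statistics, an idea from [17]. Attach to each sample an independent Poisson process of rate $K$ on $[0,\infty)$. Let $\Theta_a$ be the $K$-th smallest point attached to source $a$. Given a run with all $N_a\ge1$, the variables $N_a\Theta_a$ are independent gamma variables with shape and rate $K$.

Define integers $j_a$ and numbers $n_a=e^{j_a/K}$ by

$$1/n_a<\Theta_a\le e^{1/K}/n_a,$$

and put $\zeta_a=\sqrt{N_a/n_a}$. Then $\zeta_a\to1$ in probability, and every fixed exponential moment of $\sum_a\zeta_a^2$ is eventually bounded. Whether $(j_a)_a$ equals a prescribed vector $\mathbf j$ can be decided with $2A$ counters capped at $K$. These multiply the number of states by $(K+1)^{2A}$.

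For each $\mathbf j$, let $n_*=\min_an_a$, and let $T$ be the largest positive integer with

$$T\,S(T)\,\ell(T)^2\le3\rho\,n_*^{3/2}.$$

Call $\mathbf j$ admissible if $T$ exists and $\rho^{-2}/2\le n_a\le2T$ for all $a$. Let $B_{\mathbf j}$ be the event that the indices equal $\mathbf j$ and $\tau\le T$. Let $B$ be the disjoint union of these events over admissible $\mathbf j$. It occurs whenever the ratio in (12) is at most $\rho$ and all $\zeta_a^2\in[1/2,2]$. Hence $\mathbb P(B)\to1$.

*Step 2: change of measure.* For admissible $\mathbf j$, let $\mathbb Q_{\mathbf j}$ give source $a$ the *pmf* proportional to $w^a_y\exp(h_a(y)/\sqrt{n_a})$. The perturbations between $\mathbb P$ and $\mathbb Q_{\mathbf j}$ satisfy $|\epsilon_y|\le C/\sqrt{n_*}$ in both directions. The event $B_{\mathbf j}$ is $M$-decidable with $M=(K+1)^{2A}TS(T)$.

Take $\lambda=\ell(T)\rho^{-1/3}$ and $\pi_{\mathbf j}=\prod_aj_a^{-2}$. Admissibility gives $T\ge\rho^{-2}/4$ and $K\ln(\rho^{-2}/2)\le j_a\le K\ln(2T)$. Therefore $\sum_{\mathbf j}\pi_{\mathbf j}\to0$, and each of the following tends to zero uniformly in $\mathbf j$:

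$$\frac{\lambda^3}{n_*^{3/2}}\le\frac{3\ell(T)}T,\qquad\lambda^2M\gamma\le CK^{2A}\rho^{1/3},\qquad\frac{\ln(1/\pi_{\mathbf j})}\lambda\le C(1+\ln K)\rho^{1/3}.$$

Theorem III.1 and (7) give

$$\mathbb Q_{\mathbf j}(B_{\mathbf j})\le(1+o(1))\left(\mathbb P(B_{\mathbf j})+\pi_{\mathbf j}\right),$$

as well as the same inequality with the two laws exchanged. Summing both, we obtain

$$\sum_{\mathbf j}\mathbb Q_{\mathbf j}(B_{\mathbf j})\to1. \tag{13}$$

*Step 3: moment generating functions.* On $B$, put

$$X=\sum_a\zeta_a\sqrt{N_a}\,\langle h_a,\hat{\mathbf w}^a-\mathbf w^a\rangle,\qquad V=\sum_aN_a\ln\sum_yw^a_ye^{h_a(y)/\sqrt{n_a}}.$$

By the likelihood ratio identity in (3), statement (13) says that $\mathbb E[e^{X-V}\mathbb 1_B]\to1$. We have $0\le V\le C\sum_a\zeta_a^2$, and $V\to\frac12\sum_a\sigma_a^2$ in probability.

Let $V_4$ be the version of $V$ for the functions $4h_a$. The Cauchy-Schwarz inequality and (13) for these functions give

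$$\mathbb E[e^{2X}\mathbb 1_B]^2\le\mathbb E[e^{4X-V_4}\mathbb 1_B]\ \mathbb E[e^{V_4}\mathbb 1_B]=O(1).$$

So $e^X\mathbb 1_B$ is uniformly integrable, and

$$\mathbb E[e^X\mathbb 1_B]\to\exp\Big(\tfrac12\sum_a\sigma_a^2\Big).$$

This holds for every choice of the $h_a$. Since $\mathbb P(B)\to1$ and $\zeta_a\to1$, the Gaussian limit follows. A second-order Taylor expansion of $D$ gives the chi-square limit. □

## VI. MATCHING STOPPING RULES

We return to a single source. Fix a symbol $y_0$ with $p\triangleq w_{y_0}\le1/2$, and put $X_t\triangleq\mathbb 1_{\{Y_t=y_0\}}-p$.

**Theorem VI.1** *Converse*

Suppose $S(n)\ge n^{1/4}$ for all large $n$. For every sufficiently large $j_0$, there is a rule with memory $S$ such that $2^{j_0}<\tau<\infty$ almost surely and

$$\sqrt\tau\,(\hat w_{\tau,y_0}-p)\ge c\,p\sqrt{\psi(\tau/2)}+Z, \tag{14}$$

where $\mathbb EZ^2\le C$ and $|\mathbb EZ|\le C/\sqrt{j_0}$. If $\psi(n)\to\infty$, then $\mathbb P\{W\ge c\,p^2\psi(\tau/2)\}\to1$ as $j_0\to\infty$.

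Thus, for fixed $\mathbf w$, Theorem V.1 has the optimal order whenever $\psi\to\infty$ and $S(2n)=O(S(n))$.

*Proof.* Theorem VI.1

A *generator* of length $t$, width $q$ and gain $g$ reads $t$ samples, uses at most $q$ states at any time, and outputs a fair sign $\sigma$ with

$$\mathbb E[X_1+\cdots+X_t\mid\sigma]=g\sigma.$$

For a fair sign, this condition is equivalent to $\mathbb E[\sigma\sum_iX_i]=g$. There is a generator of length one, width one and gain $p$: output $+1$ if $Y=y_0$, and otherwise output $+1$ with probability $(1/2-p)/(1-p)$.

*Step 1: amplification.* Given an integer $b\ge1$, call a generator $b^2$ times to obtain independent signs $\sigma_i$. Keep their running sum, and freeze it once it reaches $\pm b$. If its final value is $V$, output $+1$ with probability $(1+V/b)/2$.

The output is fair. By optional stopping, its gain is

$$\frac gb\,\mathbb E\Big[V\sum_{i\le b^2}\sigma_i\Big]=\frac gb\,\mathbb EV^2.$$

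Let $\alpha$ be the probability that the sum freezes. Then $\mathbb EV^2\ge\alpha b^2$. Also, $\mathbb EV^2$ is the expected number of signs added, which is at least $(1-\alpha)b^2$. So the new gain is at least $gb/2$.

We use two implementations. The second trades time for states, in the spirit of [15].

1. *Stored sum.* Keep the sum alongside the generator's state. The width is $(2b+1)q$ and the length is $b^2t$.
2. *Clocked sum.* Give each call $2b+1$ consecutive slots of length $t$, labelled $-b,\ldots,b$. Run the generator only in the slot whose label is the current sum. During that slot, the clock reveals the sum, so it need not be stored. During the other slots, ignore the samples and store the sum, with one bit recording whether the call has been made. The width is $q+2(2b+1)$ and the length is $(2b+1)b^2t$.

Ignored samples have conditional mean zero given the signs, so they do not alter the gain.

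Apply the first implementation to the basic generator with factor $s$, and then the second with factor $b$. The resulting generator has

$$\text{width}\le2s+4b+3,\qquad\text{length}\le3b^3s^2,\qquad\text{gain}\ge pbs/4. \tag{15}$$

*Step 2: the rule.*

> **Algorithm 1: Stopping Rule**
>
> Read and ignore the first $2^{j_0}$ samples. For $j=j_0,j_0+1,\ldots$:
>
> 1. Set $n=2^j$, $K=\lfloor\log_2j\rfloor$, $s=\lfloor\min\{S(n)/4,\sqrt{n/(3K)}\}\rfloor$ and $b=\lfloor(n/(3Ks^2))^{1/3}\rfloor$.
> 2. During the block of times $(n,2n]$, run the generator (15) $K$ times. Ignore any leftover samples.
> 3. Halt at time $2n$ if all $K$ signs are $+1$.

For large $j_0$, we have $s,b\ge1$, and the runs fit in the block because $3Kb^3s^2\le n$. Two extra states record failure and final success. The assumption on $S$ gives $b\le Cn^{1/6}$, so $2s+4b+5\le S(n)$ and the memory constraint holds.

Let $F_j$ be the event that block $j$ succeeds. These events are independent, and $1/j\le\mathbb P(F_j)\le2/j$. By the Borel-Cantelli lemma, $\tau<\infty$ almost surely.

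*Step 3: the stopped sum.* Let $H_j$ be the sum of $X_t$ over block $j$. Given $F_j$, the $K$ runs remain independent, and each is conditioned on an event of probability $1/2$. Since $\mathbb EX_t^2\le1/4$, we get $\operatorname{Var}(H_j\mid F_j)\le n/2$. As $K$ is of order $\ell(n)$, (15) gives

$$\mu_j\triangleq\mathbb E[H_j\mid F_j]\ge\frac{Kpbs}4\ge c\,p\,(K^2sn)^{1/3}\ge c\,p\sqrt{n\,\psi(n)}.$$

For a failed block $i$, we have $\mathbb P(F_i^c)\ge1/2$. Hence $\operatorname{Var}(H_i\mid F_i^c)\le2^i/2$, and

$$\big|\mathbb E[H_i\mid F_i^c]\big|\le2\,\big|\mathbb E[H_i\mathbb 1_{F_i}]\big|\le\sqrt{2^i\,\mathbb P(F_i)}\le\sqrt{2^{i+1}/j_0}.$$

On $\{\tau=2^{j+1}\}$, define $Z=(\sum_{t\le\tau}X_t-\mu_j)/\sqrt\tau$. Given this event, the initial segment and the blocks are independent. So $Z$ has conditional variance at most $1/2$, and conditional mean at most $C/\sqrt{j_0}$ in absolute value. This proves (14).

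The last assertion follows from Chebyshev's inequality and Pinsker's inequality $W\ge2\tau(\hat w_{\tau,y_0}-p)^2$. □

**Corollary VI.2** *Memory Threshold for Optional Stopping*

Fix $\mathbf w$, and suppose that

$$\beta\triangleq\lim_{n\to\infty}\frac{S(n)(\ln\ln n)^2}{\sqrt n}$$

exists in $[0,\infty]$. Consider sequences of almost surely halting rules with memory $S$ for which $\tau\to\infty$ in probability.

1. If $\beta=0$, every such sequence obeys the fixed-sample central limit theorem, and $2W\Rightarrow\chi^2_{k-1}$.
2. If $0<\beta<\infty$, then $W$ is bounded in probability uniformly over all rules, but the fixed-sample central limit theorem fails for some sequence.
3. If $\beta=\infty$, then $W\to\infty$ in probability for some sequence.

*Proof.* Corollary VI.2

By (2), $\psi(n)\to\beta^{2/3}$. Part 1 is Theorem V.2 with $A=1$, and part 3 follows from Theorem VI.1.

In part 2, $\psi_{\mathbf w}$ is bounded, so Theorem V.1 gives the uniform bound. For the rules of Theorem VI.1, the variables $Z$ are uniformly integrable and $\mathbb EZ\to0$. By (14), any limit in law of $\sqrt\tau(\hat w_{\tau,y_0}-p)$ has mean at least $c\,p\,\beta^{1/3}>0$, so it is not a centered Gaussian. □

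## VII. CONCLUSIONS

Under optional stopping, the iterated logarithm in a PAC sublevel-set bound is governed by the memory of the rule. With $S$ states, $\ln\ln N$ is replaced by $\ln\ln S$, uniformly over the generator *pmf* and with no limit on $N$. With growing memory, optional stopping first affects the limit law at $\sqrt n/(\ln\ln n)^2$ states. It reaches its full order $\ln\ln n$ at $\sqrt{n/\ln\ln n}$ states.

Three questions remain open here: (1) the exact constant multiplying $\psi$, which we have determined only up to factors depending on $\mathbf w$; (2) the optimal polynomial factor in (8); and (3) the optimal radius for several sources when some are sampled so rarely that (12) fails.
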